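\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\qedbox}{\hfill$\blacksquare$}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{prob}{\textbf{Problem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{asm}{\textbf{Assumption}}
\newtheorem{rem}{\textbf{Remark}}

\begin{document}
\title{A Short Consistency Proof for Optimal Control with Composite Bernstein Approximants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the consistency theorem of MacLin, Cichella, Patterson, Acheson and Gregory for the composite Bernstein direct method. One averaging inequality carries the trajectories, dynamics, path constraints and cost to the limit. For Lipschitz data, the pointwise limit of the optimal control polygons is shown to be optimal, provided that it and some optimal solution are continuous, the control points stay bounded, and the vanishing relaxation bound admits the samples of that solution. The last two conditions are implicit in the original proof, and we show by example that the theorem fails without either. The original $\mathcal{C}^3$ and $\mathcal{C}^2$ hypotheses are not needed.
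\end{abstract}

\section{Introduction}\label{sec:intro}
A direct method replaces an optimal control problem by a sequence of nonlinear programs. It is called consistent if limits of the discrete minimizers solve the original problem. The usual way to prove this is to show that such a limit is feasible, that the discrete costs converge, and that a true minimizer can be imitated on the grid. This plan underlies Polak's theory of consistent approximations \cite{polak} and the analysis of pseudospectral methods with relaxed constraints by Gong, Kang and Ross \cite{gong}.

Cichella et al.\ carried out the plan for a single Bernstein polynomial \cite{cichella2018,cichella2021}. MacLin et al.\ \cite{maclin} extended it to composite Bernstein polynomials with free final time, and their Theorem~2 is the subject of this paper. Their analysis rests on three error estimates, for functions, derivatives and integrals, which they derive from Stancu's remainder formula and divided differences. The dynamics are then treated by contradiction, by identifying the limit of the discrete derivative at a point, and the cost by a separate quadrature argument. The recent paper \cite{cichella2026}, for one polynomial on a fixed horizon, is the closest to ours in technique. It also starts from three such estimates. Its Lemma~4 shows that uniform convergence of control polygons passes to the polynomials, and its Lemma~5 contains the observation that we use to prove feasibility.

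The proof given here needs none of the three estimates. Its idea is to regard the values of the dynamics, the path constraint and the running cost at the control points as the coefficients of three further Bernstein polynomials. The discrete constraints then become statements valid along the whole horizon, and the discrete running cost becomes an exact integral. A single scalar function bounds the errors of all these polynomials, so only that function has to be estimated. As in the classical treatment of Euler polygons, the differential equation is passed to the limit in integrated form.

Read literally, the statement in \cite{maclin} allows the relaxation bound to vanish arbitrarily fast and the control points to be unbounded. In that generality it is false, and its proof tacitly excludes both possibilities. We state the two conditions explicitly and give a counterexample for each. In other respects our hypotheses are weaker than those used in \cite{maclin}; Remark~\ref{rem:compare} gives the comparison.

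Section~\ref{sec:problem} states the control problem, and Section~\ref{sec:cba} introduces the notation and the only lemma. Section~\ref{sec:method} defines the discretization and proves feasibility and consistency. Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}
We write $z=(x,u)\in\IR^{n_x}\times\IR^{n_u}$ for a state and control pair, and $|\cdot|$ for the Euclidean norm. Vector inequalities are componentwise.

\begin{prob}[Problem $P$]
Over $t_f>0$, $x\in\mathcal{C}^1([0,t_f])$ and $u\in\mathcal{C}^0([0,t_f])$, minimize
\begin{equation}
I(z,t_f)=E(x(0),x(t_f),t_f)+\int_0^{t_f}F(z(t))\,dt
\end{equation}
subject to
\begin{align}
&\dot x(t)=f(z(t)),\quad t\in[0,t_f],\label{eq:dyn}\\
&e(x(0),x(t_f),t_f)=0,\label{eq:bc}\\
&h(z(t))\le 0,\quad t\in[0,t_f].\label{eq:path}
\end{align}
\end{prob}

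Throughout, $f$, $h$ and $F$ are Lipschitz, and $E$ and $e$ are continuous. The proofs are unchanged if a wider class of controls competes in Problem $P$, as long as the solutions named in the theorems are continuous.

\section{Composite Bernstein Approximation}\label{sec:cba}
Fix a degree $N\ge1$ and knots $0=t_0<t_1<\dots<t_K$. For $k=1,\dots,K$ and $j=0,\dots,N$, define the segment lengths, the nodes and the node spacing by
\[
\Delta_k=t_k-t_{k-1},\quad t_{k,j}=t_{k-1}+\frac{j\Delta_k}{N},\quad \rho=\max_k\frac{\Delta_k}{N}.
\]
On $I_k=[t_{k-1},t_k]$ the Bernstein basis is
\[
b_{k,j}(t)=\binom{N}{j}\frac{(t-t_{k-1})^j(t_k-t)^{N-j}}{\Delta_k^N}.
\]
These are binomial probabilities, so they are nonnegative and sum to one. The binomial variance and the beta integral give
\begin{gather}
\sum_{j}(t_{k,j}-t)^2b_{k,j}(t)=\frac{(t-t_{k-1})(t_k-t)}{N}\le t_K\rho,\label{eq:var}\\
\int_{I_k}b_{k,j}(t)\,dt=w_k:=\frac{\Delta_k}{N+1}.\label{eq:int}
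\end{gather}

An array $c=(c_{k,j})$ of control points defines two functions on $[0,t_K]$. The \emph{composite Bernstein polynomial} is
\[
\cB c(t)=\sum_{j=0}^N c_{k,j}\,b_{k,j}(t),\qquad t\in I_k .
\]
The \emph{control polygon} $\cP c$ is, on each $I_k$, the piecewise linear function with value $c_{k,j}$ at $t_{k,j}$. On $I_k$ both functions run from $c_{k,0}$ to $c_{k,N}$. At an interior knot we use the value from the right. Maps act on arrays entrywise, so $g(c)$ and $|c|$ are again arrays.

On $I_k$, the derivative of $\cB c$ is the Bernstein polynomial of degree $N-1$ whose coefficients are the slopes $d_{k,j}=N(c_{k,j+1}-c_{k,j})/\Delta_k$. Elevating the degree to $N$ gives, on each segment,
\begin{equation}\label{eq:D}
\frac{d}{dt}\cB c=\cB(Dc),\quad (Dc)_{k,j}=\tfrac{j}{N}d_{k,j-1}+\tfrac{N-j}{N}d_{k,j},
\end{equation}
where terms with zero weight are omitted \cite{farouki}. The map $D$ is the differentiation matrix $D_M$ of \cite{maclin}.

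Final times will vary, so we continue trajectories and polygons past their final times as constants. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and convergence in $L^1$ or uniformly, always refer to the current interval $[0,t_K]$.

Given an array $\bar z$ and a function $z$, define the \emph{mean deviation}
\[
r(t)=\sum_{j=0}^N|\bar z_{k,j}-z(t)|\,b_{k,j}(t),\qquad t\in I_k .
\]
Since the basis is nonnegative and sums to one, every map $g$ with Lipschitz constant $L_g$ satisfies the averaging inequality
\begin{equation}\label{eq:key}
\big|\cB\big(g(\bar z)\big)(t)-g(z(t))\big|\le L_g\,r(t).
\end{equation}
The mean deviation is in turn controlled by the polygon.

\begin{lem}\label{lem:r}
Let $z$ be continuous on $[0,T]$. Along any sequence of degrees, knots and arrays $\bar z$ with $t_K$ bounded and $\rho\to0$,
\[
\|r\|_p\le4\,\|\cP\bar z-z\|_p+o(1),\qquad p\in\{1,\infty\}.
\]
\end{lem}
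\textbf{Proof:} See the Appendix.

\section{The Direct Method}\label{sec:method}
The discretization of \cite{maclin} has $M+1=K(N+1)$ control points $\bar z_{k,j}=(\bar x_{k,j},\bar u_{k,j})$ and a relaxation bound $\delta_M>0$. Its output is the pair $x_M=\cB\bar x$, $u_M=\cB\bar u$. The final time $t_K$ is a decision variable. The interior knots may be decision variables too, or may be tied to $t_K$ by any rule. We call the permitted knot vectors \emph{admissible}.

\begin{prob}[Problem $P_M$]
Over arrays $\bar z$ and admissible knots, minimize
\begin{equation}\label{eq:dcost}
I_M=E(\bar x_{1,0},\bar x_{K,N},t_K)+\sum_{k=1}^Kw_k\sum_{j=0}^NF(\bar z_{k,j})
\end{equation}
subject to
\begin{align}
&|(D\bar x)_{k,j}-f(\bar z_{k,j})|\le\delta_M\quad\text{for all }k,j,\label{eq:ddyn}\\
&e(\bar x_{1,0},\bar x_{K,N},t_K)=0,\label{eq:dbc}\\
&h(\bar z_{k,j})\le0\quad\text{for all }k,j,\label{eq:dpath}\\
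&\bar x_{k,N}=\bar x_{k+1,0}\quad\text{for }k<K.\label{eq:dcont}
\end{align}
\end{prob}

The \emph{samples} of a trajectory $(z,t_f)$, on knots with $t_K=t_f$, are the control points $\bar z_{k,j}=z(t_{k,j})$. We write $W_v(\eta)=\sup_{|s-t|\le\eta}|v(s)-v(t)|$ for the modulus of continuity of $v$. The following is \cite[Theorem~1]{maclin} with the relaxation bound made explicit. The argument is the one indicated there and written out for $K=1$ in \cite[Lemma~5]{cichella2026}.

\begin{thm}\label{thm:feas}
Let $(z,t_f)$ be feasible for Problem $P$. Its samples on admissible knots are feasible for Problem $P_M$ whenever
\begin{equation}\label{eq:delta}
\delta_M\ge W_{\dot x}(\rho).
\end{equation}
\end{thm}

\textbf{Proof:}
Constraints \eqref{eq:dbc}--\eqref{eq:dcont} are inherited from $z$. Each slope $d_{k,j}$ of $\bar x$ is the mean of $\dot x$ over $[t_{k,j},t_{k,j+1}]$. By \eqref{eq:D}, $(D\bar x)_{k,j}$ is therefore an average of values of $\dot x$ at times within $\rho$ of $t_{k,j}$. Since $f(\bar z_{k,j})=\dot x(t_{k,j})$, condition \eqref{eq:delta} gives \eqref{eq:ddyn}. \qedbox

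For instance, suppose that $x\in\mathcal{C}^2$ and $\Delta_k\le C_t/K$ for a constant $C_t$, as in \cite{maclin}. Then $W_{\dot x}(\rho)\le2C_t\|\ddot x\|_\infty/M$, so \eqref{eq:delta} holds for all large $M$ whenever $M\delta_M\to\infty$.

From now on, limits are taken along an arbitrary sequence of orders $(K,N)$ with $M\to\infty$.

\begin{asm}\label{asm:conv}
The arrays $\bar z$ are bounded independently of $M$, and $\rho\to0$. There are $T>0$ and a continuous $z^\infty=(x^\infty,u^\infty)$ on $[0,T]$ such that $t_K\to T$ and $\cP\bar z(t)\to z^\infty(t)$ for every $t\in[0,T]$.
\end{asm}

Boundedness is automatic if the polygons converge uniformly, or if the set $\{h\le0\}$ is bounded. The condition $\rho\to0$ is automatic if $N\to\infty$, wherever the knots lie. It also holds for fixed $N$ if $K\to\infty$ and $\Delta_k\le C_t/K$.

\begin{thm}\label{thm:cons}
Let $\delta_M\to0$. Suppose that Problem $P$ has an optimal solution $(z^*,t_f^*)$ whose samples, on some admissible knots with $\rho\to0$, are feasible for Problem $P_M$ for all large $M$; condition \eqref{eq:delta} for $x^*$ suffices. Let a sequence of optimal solutions of Problem $P_M$ satisfy Assumption~\ref{asm:conv}.

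Then $(z^\infty,T)$ is optimal for Problem $P$, and the optimal values converge to that of Problem $P$. Moreover, $x_M\to x^\infty$ uniformly and $u_M\to u^\infty$ in $L^1$. If the polygons converge uniformly, then $u_M\to u^\infty$ uniformly as well.
\end{thm}

\textbf{Proof:}

\textbf{Step (1).} Consider any sequence of \emph{feasible} points satisfying Assumption~\ref{asm:conv}. We show that the polynomials converge as claimed, that $(z^\infty,T)$ is feasible, and that $I_M\to I(z^\infty,T)$.

Let $r$ be the mean deviation of $\bar z$ from $z^\infty$. Bounded convergence and $t_K\to T$ give $\|\cP\bar z-z^\infty\|_1\to0$, so $\|r\|_1\to0$ by Lemma~\ref{lem:r}. We apply \eqref{eq:key} four times.

\emph{Take $g$ to be the identity.} Then $(x_M,u_M)\to z^\infty$ in $L^1$. If the polygons converge uniformly, Lemma~\ref{lem:r} gives $\|r\|_\infty\to0$, and this convergence is uniform.

\emph{Take $g=f$.} By \eqref{eq:dcont}, $x_M$ is continuous. By \eqref{eq:D} and \eqref{eq:ddyn}, $|\dot x_M-\cB(f(\bar z))|\le\delta_M$ on each segment. For $t\ge0$ put $y(t)=x^\infty(0)+\int_0^tf(z^\infty(s))\,ds$. Integration gives
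\[
\|x_M-y\|_\infty\le|\cP\bar x(0)-x^\infty(0)|+t_K\delta_M+L_f\|r\|_1\to0 .
\]
Since also $x_M\to x^\infty$ in $L^1$, the continuous functions $y$ and $x^\infty$ agree on $[0,T]$. Thus $x^\infty\in\mathcal{C}^1([0,T])$ and \eqref{eq:dyn} holds. As $t_K\to T$, it also follows that $\|x_M-x^\infty\|_\infty\to0$. In particular,
\begin{equation}\label{eq:ends}
(\bar x_{1,0},\bar x_{K,N},t_K)\to(x^\infty(0),x^\infty(T),T),
\end{equation}
so \eqref{eq:dbc} yields \eqref{eq:bc}.

\emph{Take $g=h$.} By \eqref{eq:dpath}, $\cB(h(\bar z))\le0$. Its $L^1$ limit $h(z^\infty)$ is continuous, hence nonpositive on all of $[0,T]$. This is \eqref{eq:path}.

\emph{Take $g=F$.} By \eqref{eq:int}, the double sum in \eqref{eq:dcost} equals $\int_0^{t_K}\cB(F(\bar z))\,dt$, which tends to $\int_0^TF(z^\infty)\,dt$. Together with \eqref{eq:ends}, this gives $I_M\to I(z^\infty,T)$.

\textbf{Step (2).} Step (1) applies to the optimal solutions, with costs $I_M^*$. It also applies to the samples of $z^*$, with costs $\tilde I_M$, because they are feasible and their polygons converge uniformly to $z^*$. Since $I_M^*\le\tilde I_M$,
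\[
I(z^\infty,T)=\lim I_M^*\le\lim\tilde I_M=I(z^*,t_f^*).
\]
As $(z^\infty,T)$ is feasible, it is optimal and equality holds. \qedbox

\begin{rem}\label{rem:compare}
Theorem~2 of \cite{maclin} is the case in which $K,N\to\infty$, $x^*,x^\infty\in\mathcal{C}^3$ and $u^*,u^\infty\in\mathcal{C}^2$, with the following points made precise.
\begin{itemize}
\item Only $\delta_M\to0$ is stated there, but Step (3) of that proof uses the feasibility of the samples of $z^*$. This is our hypothesis.
\item The polygons are assumed there to converge at each $t$, but the proof takes limits along moving nodes, as uniform convergence would allow. We need only boundedness.
\item That proof uses the continuity of $E$ and $e$, which we list as a hypothesis.
\item The weights are printed with denominator $M+1$ in Problem $P_M$ of \cite{maclin}, and with $N+1$ in its integration formula. The former is a misprint, since it would divide the running cost by $K$.
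\item No mode of convergence is specified there for the polynomials. The last example below shows that $u_M$ need not converge to $u^\infty$ at every point when the polygons converge only pointwise.
\end{itemize}
\end{rem}

\begin{rem}
Lemma~\ref{lem:r} is needed only to cover pointwise convergence and arbitrary knots. If the polygons converge uniformly and $\Delta_k\le C_t/K\to0$, the triangle inequality gives at once
\[
\|r\|_\infty\le\|\cP\bar z-z^\infty\|_\infty+W_{z^\infty}(C_t/K)\to0,
\]
and the two steps above are then the whole proof.
\end{rem}

\section{Examples}\label{sec:examples}
These examples justify the formulation of Theorem~\ref{thm:cons} and play no part in its proof. In each, $e$ imposes $t_f=1$, the knots are equally spaced, $K,N\to\infty$, and all stated hypotheses of \cite[Theorem~2]{maclin} hold.

The first two use the following observation. Fix $K=N$. Suppose that the discrete feasible set is compact for small relaxation bounds $\delta$, and that there is a unique minimizer for $\delta=0$. As $\delta\downarrow0$, every accumulation point of minimizers is feasible for $\delta=0$ and costs no more than that minimizer, so it equals it. Hence we can choose $0<\delta_M\le1/M$ such that all minimizers of Problem $P_M$ lie within $1/M$ of the minimizer for $\delta=0$.

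\subsection*{A Relaxation Bound That Vanishes Too Fast}
Minimize $-x(1)$ subject to $\dot x=x$, $0\le x\le1$ and $u=0$. The optimal state is $\exp(t-1)$, with cost $-1$. For $\delta=0$, each polynomial piece satisfies $\dot x_M=x_M$, so the only feasible array is zero. With $\delta_M$ chosen as above, the optimal polygons converge uniformly to zero, which is not optimal. That the relaxation cannot simply be removed is also noted in \cite[Remark~5]{cichella2026}.

\subsection*{Unbounded Control Points}
Take $x=(s,q)$ with $\dot s=1$, $\dot q=0$ and $s(0)=0$, and minimize $-q(1)/2-\int_0^1u\,dt$. Let $h$ be the distance to the closed set
\[
\{(s,q,u)\in[0,1]^2\times\IR:\ u=0\ \text{ or }\ (s=q,\ su=1)\}.
\]
A feasible control vanishes for $t\ne q$, so the optimum is $q=1$, $u=0$, with cost $-1/2$. Its state has constant derivative, so \eqref{eq:delta} holds for every $\delta_M$.

Let $K=N\ge4$ and $\delta=0$. Then $\bar s_{k,j}=t_{k,j}$, all $\bar q_{k,j}$ equal one number $q$, and $\bar u_{k,j}$ is zero except that it may equal $1/q$ where $t_{k,j}=q>0$. Also $w_k=\rho N/(N+1)$ and $\rho\le1/16$. The choice $q=\rho$, $\bar u_{1,1}=1/\rho$ costs less than $-4/5$.

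At any other feasible point, either $\bar u=0$ or $q=i\rho$ for an integer $i\ge2$. In the latter case at most two control points lie at time $q$, and two only if $i\ge N$. Hence $\sum w_k\bar u_{k,j}\le\min\{1/2,\,2\rho/q\}$. Treating $q\le1/2$ and $q\ge1/2$ separately, we find that every other feasible point costs at least $-3/4$. The minimizer is therefore unique.

For small $\delta>0$, the bound $|\cB\bar s(t)-t|\le\delta$ keeps $\bar s_{k,j}$ away from zero for $(k,j)\ne(1,0)$, while $\bar s_{1,0}=0$ forces $\bar u_{1,0}=0$. The feasible set is thus compact, and we choose $\delta_M$ as above. The optimal control polygon for $u$ is then within $1/M$ of a spike that vanishes outside $(0,2\rho)$. So the polygons converge at every $t$ to $(s,q,u)=(t,0,0)$, which has cost $0$ and is not optimal. Boundedness is the only hypothesis of Theorem~\ref{thm:cons} that fails.

\subsection*{Convergence of the Control at a Point}
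Let $f$, $h$, $F$ and $E$ vanish, so that every feasible point is optimal. Take $K$ odd, $N$ even and $\bar x=0$. Let $\bar u_{k,j}=1$ if $k=(K+1)/2$ and $j\ne N/2$, and let $\bar u_{k,j}=0$ otherwise. The polygons are bounded and tend to zero at every $t$, yet $u_M(1/2)=1-\binom{N}{N/2}2^{-N}\to1$.

\section{Conclusion}\label{sec:conclusion}
We have derived the consistency of the composite Bernstein method from inequality \eqref{eq:key}, applied to the identity and to $f$, $h$ and $F$. The argument requires bounded control polygons with a continuous pointwise limit, and a vanishing relaxation bound that admits the samples of a continuous optimal solution. It uses no remainder formula or higher derivatives, and it allows any refinement in $K$ and $N$ for which the node spacing tends to zero.

\appendix[Proof of Lemma \ref{lem:r}]
We begin with the classical device of Bernstein and Korovkin \cite{korovkin}. The extended function $z$ is bounded and uniformly continuous. Hence for each $\varepsilon>0$ there is a $C$ such that $|z(s)-z(t)|\le\varepsilon+C(s-t)^2$ for all $s,t\ge0$. Put $c_{k,j}=\bar z_{k,j}-z(t_{k,j})$. The triangle inequality and \eqref{eq:var} give, on $[0,t_K]$,
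\begin{align*}
r&\le\cB|c|+\varepsilon+Ct_K\rho,\\
|\cP c|&\le|\cP\bar z-z|+\varepsilon+C\rho^2 .
\end{align*}
Since $t_K$ is bounded, $\rho\to0$ and $\varepsilon$ is arbitrary, it suffices to prove $\|\cB|c|\|_p\le4\|\cP c\|_p$.

For $p=\infty$, we have $\cB|c|\le\max|c_{k,j}|=\|\cP c\|_\infty$.

For $p=1$, let $\alpha,\beta$ be vectors. Bound $|(1-s)\alpha+s\beta|$ below by $(1-s)|\alpha|-s|\beta|$ on $[0,\frac12]$, and by the negative of this expression on $[\frac12,1]$. This gives
\[
\int_0^1|(1-s)\alpha+s\beta|\,ds\ge\tfrac14\big(|\alpha|+|\beta|\big).
\]
Applying this to each edge of the polygon and using \eqref{eq:int}, we obtain
\begin{align*}
4\|\cP c\|_1&\ge\sum_{k=1}^K\frac{\Delta_k}{N}\sum_{j=0}^{N-1}\big(|c_{k,j}|+|c_{k,j+1}|\big)\\
&\ge\sum_{k=1}^Kw_k\sum_{j=0}^N|c_{k,j}|=\|\cB|c|\|_1 .
\end{align*}
\qedbox

\end{document}
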